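\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\thesection-\Alph{subsection}}

\title{Thinking Fast Without Memory:\\ The Price of a Reflex in Multi-Timescale Control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Layered control systems often pair a slow planner with a fast layer that only reacts to the deviation in front of it. Goel, Chen and Wierman proved that one such design, MRPC, is competitive against adversarial disturbances when the costs are norms. For integrator dynamics ($A=I$) its factor is $2\kappa$, where $\kappa\ge1$ bounds the ratio of the fast control norm to the state norm. This paper asks how far that factor can be lowered, uniformly in the dimension, while the fast layer remains a \emph{reflex}: a fixed deterministic function of the current deviation. For $A=I$, with the factor multiplying the offline cost plus the prediction error, the answer is $2^{\Theta(\sqrt{\log\kappa})}$. The lower bound allows arbitrary reflexes and arbitrary deterministic slow controllers. It uses a system of very high dimension with an expensive slow actuator. The upper bound comes from a cascade of about $\sqrt{\log\kappa}$ partial corrections. We also show that linear reflexes cannot improve on $2\kappa$ at all.
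\end{abstract}

\section{INTRODUCTION}

Control architectures in power systems, robotics and biology tend to put their intelligence in the slow layer \cite{matni}. That layer predicts, remembers and optimizes. Beneath it, a fast layer measures a deviation and pushes back according to a fixed rule.

Goel, Chen and Wierman \cite{gcw} gave a worst-case justification for this division of labor. In their policy, Multi-timescale Reflexive Predictive Control (MRPC), the fast controller cancels whatever deviation it sees. When all costs are norms, MRPC is within a constant factor of the offline optimum, up to an additive term for prediction error. The constant does not depend on the dimension. However, it grows linearly with the ratio $\kappa$ between the cost of correcting a deviation and the cost of tolerating it for one step.

This leaves open whether the loss comes from the particular rule or from the architecture. A better rule could tolerate cheap deviations for a while. But different directions of the state may call for very different amounts of patience, and a reflex has no record of what it has already done. Our goal is to measure what this lack of memory costs.

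\subsection{Contributions of this paper}

Let $\rho^*(\kappa)$ be the best factor, multiplying offline cost plus prediction error, that deterministic designs with a reflexive fast layer can guarantee on all systems with $A=I$, norm costs and ratio at most $\kappa$. Section~\ref{s.model} gives the definitions. Our main result is
\begin{equation}\label{e.main}
2^{\frac16\sqrt{\log\kappa}-2}-1\;\le\;\rho^*(\kappa)\;\le\;2^{4\sqrt{\log\kappa}+17}.
\end{equation}
Logarithms are to base two. There are three parts to the picture.

First, we prove the lower bound (Theorem~\ref{t.lower} and Corollary~\ref{c.lower}). It assumes no continuity, symmetry or computational limit on the reflex. On the same systems, a fast controller with memory is $O(\log\kappa)$-competitive. Hence the price of being a reflex exceeds every power of $\log\kappa$.

Second, we construct a design that attains the upper bound (Theorems~\ref{t.upper} and~\ref{t.two}). Its reflex also matches the lower bound in a finer sense. Take $A=I$ without the slow controller, and fix $\varepsilon\in(0,1)$. To pay only $O(\kappa^\varepsilon)$ times the offline state cost, a reflex must in the worst case pay $\Theta(2^{1/\varepsilon})$ times the offline control cost, and this suffices.

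Third, we show that for $A=I$ the factor $2\kappa$ of MRPC is exactly optimal among designs whose reflex is linear (Proposition~\ref{p.linear}). Any improvement in the worst case therefore needs nonlinearity.

\subsection{Related literature}

Without its slow controller, the model of \cite{gcw} is a case of smoothed online convex optimization, or convex function chasing. For $A=I$ the hitting costs are translates of one fixed norm, and reflexes are the translation-invariant memoryless algorithms. When the two norms are proportional, this is a form of page migration \cite{bs}. General chasing in $\R^n$ admits ratio $O(n)$ \cite{aggt,sellke}, and linear growth is necessary \cite{chr26}, so dimension-free bounds need structure.

The relevant structure here is that hitting costs grow with slope at least $1/\kappa$. Under this condition, Online Balanced Descent is $O(\kappa)$-competitive \cite{obd}, and moving to the minimizer is $\max(1,2\kappa)$-competitive \cite{zhang21}. The latter bound was recently shown to be tight for all fixed-weight greedy rules \cite{zhang26}. For Euclidean movement costs, an $O(\sqrt\kappa)$ bound due to Lin is reported in \cite{chw}. These upper bounds are all polynomial in $\kappa$. Ours is subpolynomial and allows every movement norm, but it uses the fact that the state norm is fixed.

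The closest lower bounds concern memoryless chasing when the adversary also chooses the shape of the cost. On the line, memory improves the ratio from $3$ to $2$ \cite{bansal}. In Euclidean space, memoryless algorithms that are invariant under rotation and scaling cannot beat order $\sqrt\kappa$ \cite{rutten,chw}. That bound cannot hold in the present model, by Theorem~\ref{t.upper}. Competitive control with quadratic costs \cite{gh,slh} is built on linear controllers, in contrast with Proposition~\ref{p.linear}.

We borrow several classical tools. The norms $K_j$ below are Peetre's $K$-functionals, and Proposition~\ref{p.memory} is a causal form of the dyadic decompositions of real interpolation \cite{bl}. Proposition~\ref{p.linear} adapts the fact that the Rademacher span is uncomplemented in $L_1$ \cite{ak}. The main lower bound uses Maurey's sampling idea \cite{pisier}, together with sign patterns modeled on the gambler's doubling strategy.

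\section{MODEL}\label{s.model}

We use the model of \cite{gcw}. The state $x_t\in\R^n$ obeys
\[
x_t=Ax_{t-1}+B^ff_t+B^ss_t+w_t,\qquad x_0=0,
\]
where $B^f$ is invertible. Time is divided into \emph{slots} of $k$ steps, the horizon $T$ is a multiple of $k$, and the slow action $s_t$ is constant on each slot. The cost is $\sum_t\|x_t\|_x+\|f_t\|_f+\|s_t\|_s$ for three norms. We write $OPT$ for the offline minimum and $ALG$ for the cost of the design being studied.

It is convenient to set
\[
u_t=B^ff_t,\qquad X(v)=\|v\|_x,\qquad F(v)=\|(B^f)^{-1}v\|_f ,
\]
and to let $\kappa\ge1$ satisfy $F\le\kappa X$. At the start of each slot, the slow controller receives predictions $\hat w_t$ for that slot and chooses its action from these and the past. The total prediction error is $E=\sum_tF(\hat w_t-w_t)$.

A \emph{reflex} is any map $\pi:\R^n\to\R^n$, used as
\[
u_t=\pi(z_t),\qquad z_t=Ax_{t-1}+B^ss_t+w_t,\qquad x_t=z_t+u_t .
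\]
It sees only the deviation $z_t$. A controller that reads $x_{t-1}$ and $w_t$ separately is not a reflex, since it could store its history in the low-order digits of the state.

A \emph{reflexive design} is a reflex together with any deterministic slow controller. It has \emph{factor} $\rho$ if
\[
ALG\le\rho\,(OPT+E)\qquad\text{for all }T,w,\hat w .
\]
MRPC uses $\pi(z)=-z$. For $A=I$, Theorem 2 of \cite{gcw} gives $MRPC\le2\kappa\,OPT+2E$, so MRPC has factor $2\kappa$. We define $\rho^*(\kappa)$ as the infimum of all $\rho$ such that every system with $A=I$ and $F\le\kappa X$ has a reflexive design with factor $\rho$. The dimension, $k$, $B^s$ and the norms are otherwise arbitrary.

Much of the analysis concerns the \emph{fast problem}, in which there is no slow controller and the horizon is arbitrary. For $\alpha,\beta\ge1$, a controller is \emph{$(\alpha,\beta)$-competitive} for the fast problem if
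\begin{equation}\label{e.ab}
\sum_t \big(X(x_t)+F(u_t)\big)\le\alpha\sum_tX(x_t^*)+\beta\sum_tF(u_t^*)
\end{equation}
for all disturbances and every \emph{comparator}, that is, every control sequence $u^*$ with resulting states $x^*$. We shorten $(\rho,\rho)$-competitive to $\rho$-competitive. For $A=I$, the reflex of MRPC is $(2\kappa,1)$-competitive.

\section{HARDNESS OF REFLEXIVE CONTROL}\label{s.hard}

Throughout this section $A=B^f=I$. We begin by checking that a slow controller cannot rescue a poor reflex, even by using its action to send the reflex messages.

\begin{lemma}\label{l.transfer}
Let $B^s=I$ and $\|\cdot\|_s=\lambda F$. If a reflexive design has factor $\rho$ with $1\le\rho\le\lambda/2$, then its reflex is $\rho$-competitive for the fast problem.
\end{lemma}

\begin{proof}
Fix disturbances $w^\circ$ and a comparator of cost $Q$. Appending the disturbance $-x_T^*$ and then zeros leaves $Q$ unchanged and cannot lower the cost of the reflex. So we may assume that $k$ divides the horizon. Let $Q_\pi$ be the cost of the reflex on $w^\circ$.

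Announce $\hat w=w^\circ$. Once the slow action has been chosen, set $w_t=w_t^\circ-s_t$. The reflex then receives the same inputs as in the fast problem. Hence $E=\sum_tF(s_t)$ and $ALG=Q_\pi+\lambda E$. Adding $s_t$ to the comparator's fast action shows that $OPT\le Q+E$. Thus $Q_\pi+\lambda E\le\rho(Q+2E)$, which gives $Q_\pi\le\rho Q$.
\end{proof}

The first natural attempt to improve MRPC is to change its gain matrix. In the worst case this achieves nothing.

\begin{prop}\label{p.linear}
For every $\kappa\ge1$ and $\varepsilon>0$ there are norms with $F\le\kappa X$ for which no linear reflex is $\rho$-competitive with $\rho<2\kappa-\varepsilon$. Consequently, for $B^s=I$ and $\|\cdot\|_s=4\kappa F$, no design with a linear reflex has factor less than $2\kappa-\varepsilon$.
\end{prop}

\begin{proof}
Let states be functions on $\{\pm1\}^m$, with $F(v)=\Ex_\omega|v(\omega)|$ for uniform $\omega$. Let $P$ be the orthogonal projection onto the span of the functions $\chi_i(\omega)=\omega_i$. Put $X(v)=F(v)/\kappa+\mu F(v-Pv)$, where $\mu\ge2\kappa$.

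Suppose that a linear $\pi$ is $\rho$-competitive with $\rho\le2\kappa$, and let $\Gamma=I+\pi$. One-step instances give $F(\pi z)+X(\Gamma z)\le2\kappa F(z)$. Hence
\[
F(\Gamma z)\le3\kappa F(z),\qquad F((I-P)\Gamma z)\le\tfrac{2\kappa}{\mu}F(z),\qquad F(P\Gamma z)\le4\kappa F(z).
\]
Khintchine's inequality states that $\|v\|_{L_2}\le\sqrt3\,F(v)$ on the range of $P$. So $\|P\Gamma z\|_{L_2}\le7\kappa F(z)$.

Let $\delta_\omega$ be $2^m$ times the indicator of $\omega$. Then $F(\delta_\omega)=1$ and $\chi_i=\Ex_\omega[\omega_i\delta_\omega]$. Bessel's inequality gives
\[
\sum_i\|P\Gamma\chi_i\|_{L_2}^2\le\Ex_\omega\|P\Gamma\delta_\omega\|_{L_2}^2\le49\kappa^2 .
\]
Some $\chi=\chi_i$ therefore has $F(\Gamma\chi)\le\eta:=7\kappa/\sqrt m+2\kappa/\mu$.

On the disturbances $(\chi,-\chi)$, doing nothing costs $1/\kappa$. The reflex plays $\pi\chi=\Gamma\chi-\chi$ and then $\pi\Gamma\chi-\pi\chi$, and so pays at least $2-(2+2\kappa)\eta$. Taking $m$ and $\mu$ large proves the first claim. Lemma~\ref{l.transfer} gives the second.
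\end{proof}

Nonlinear reflexes can do far better, as Section~\ref{s.design} shows. The next theorem limits all of them.

\begin{thm}\label{t.lower}
Let $L\ge1$ and $M\ge2^{33L}$ be integers, and let $n=(L+1)2^{13L(2^L-1)}$. There are norms on $\R^n$ with $F\le M^LX$ and the following property. If a reflex is $(\alpha,\beta)$-competitive for the fast problem on all horizons up to $M^L$, and $\alpha\le2^{-33L}M$, then
\[
\beta\ge2^{L-1}-1 .
\]
\end{thm}

Informally, the system has $L+1$ timescales, each $M$ times slower than the one before. A reflex that keeps $\alpha$ well below $M$ must treat them separately, and each one then doubles its control effort. Balancing the two losses gives the lower bound in \eqref{e.main}.

\begin{cor}\label{c.lower}
Fix $\kappa\ge1$ and $k\ge1$.
\begin{enumerate}
\item[(a)] Let $L=\lfloor\sqrt{(\log\kappa)/34}\rfloor$. There is a system with $A=B^f=B^s=I$ and $F\le\kappa X$ on which every reflexive design has factor at least $2^{L-1}-1$.
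\item[(b)] Let $L=\lfloor\sqrt{(\log\min\{k,\kappa\})/34}\rfloor$. There is such a system with $\|\cdot\|_s=F$ on which every reflexive design without predictions has competitive ratio at least $2^{L-1}-1$. This holds even if the slow controller may install a new reflex at the start of each slot.
\end{enumerate}
\end{cor}

\begin{proof}
We may assume that $L\ge1$ and that the factor or ratio is some $\rho\in[1,2^L]$. Use Theorem~\ref{t.lower} with $M=2^{34L}$, so that $M^L\le\kappa$ and $\rho\le2^{-33L}M$. For (a), set $\|\cdot\|_s=2^{L+1}F$ and apply Lemma~\ref{l.transfer}.

For (b), the slow action $s$ and the reflex $\pi$ of the first slot are fixed in advance. In the fast problem, the reflex $z\mapsto s+\pi(z+s)$ produces the same states at no greater cost. Padding instances as in Lemma~\ref{l.transfer} shows that it is $\rho$-competitive on horizons up to $k\ge M^L$.
\end{proof}

The following bound is included for comparison. It shows that the obstacle is the lack of memory.

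\begin{prop}\label{p.memory}
If $A=I$ and $F\le\kappa X$, the fast problem has a $(4\lceil\log\kappa\rceil+2)$-competitive controller with memory.
\end{prop}

\begin{proof}
Let $J=\lceil\log\kappa\rceil$ and $K_j(v)=\min_{a+b=v}\{2^jX(a)+F(b)\}$, so that $K_J=F$. Put $v_t=w_1+\dots+w_t$, with $v_t=0$ for $t\le0$. Let $\mu_{j,i}$ be the average of $v_t$ over $(i-1)2^j<t\le i2^j$, and let $\Delta_{j,i}=\mu_{j,i}-\mu_{j,i-1}$.

The vector $m_j(t)=\mu_{j,\lfloor t/2^j\rfloor}$ is known at time $t$, and $m_0(t)=v_t$. While $\lfloor t/2^j\rfloor=i$, the difference $m_j-m_{j+1}$ equals $\Delta_{j,i}/2$ if $i$ is even and $\Delta_{j,i}+\Delta_{j,i-1}/2$ if $i$ is odd. Split this difference as $a_j+b_j$, optimally for $K_j$, and steer to $x_t=\sum_{j<J}a_j(t)$. The cumulative control is then $-m_J-\sum_{j<J}b_j$, so the cost is at most
\[
2\sum_{j<J}\ \sum_{i\le T/2^j}K_j(\Delta_{j,i})+\sum_{i\le T/2^J}K_J(\Delta_{J,i}).
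\]
For any comparator, $v_t=x_t^*-\sum_{\tau\le t}u_\tau^*$. Splitting each $\Delta_{j,i}$ accordingly gives $\sum_iK_j(\Delta_{j,i})\le2\sum_tX(x_t^*)+\sum_tF(u_t^*)$ for every $j$.
\end{proof}

In the systems of Corollary~\ref{c.lower} the slow actuator is no cheaper than the fast one, so this controller has ratio $O(\log\kappa)$ there as well.

\subsection{Proof of Theorem \ref{t.lower}}

The state has one block for each timescale. A cheap comparator move leaves a sign pattern in the first block, a sparser pattern of twice the amplitude in the next, and so on. These patterns nearly cancel when they are corrected together, but the reflex is shown them one at a time.

The main difficulty is that the reflex may write whatever it likes into the slower blocks, either to compensate in advance or to leave itself a note. We remove these side effects by averaging over repeated rounds.

\paragraph{The norms.} Set
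\[
q=2^L,\qquad R=q^{20},\qquad T_j=q^5M^j,\qquad N_L=1,\qquad N_j=q^{13}N_{j+1}^2 .
\]
Then $N:=N_0=q^{13(q-1)}$. We use $q\ge2$ and $L\le q/2$ freely.

A state is $v=(v^0,\dots,v^L)\in(\R^N)^{L+1}$. Let $\iota_jy$ be the state with $y$ in block $j$ and zeros elsewhere. Let $v^{\le j}$ and $v^{>j}$ keep the indicated blocks of $v$ and set the others to zero. Define
\begin{gather*}
\|y\|_{(j)}=\max\big\{\|y\|_\infty,\ \|y\|_2/\sqrt{N_j}\big\},\qquad |v|=\sum_j\|v^j\|_{(j)},\\
X(v)=\sum_jM^{-j}\|v^j\|_{(j)},\qquad F(v)=\max\Big\{\Big\|\sum_jv^j\Big\|_\infty,\ \max_j2^{-j}\|v^j\|_{(j)}\Big\}.
\end{gather*}
Directly from the definitions,
\begin{equation}\label{e.norms}
F(v)\le|v|\le2qF(v),\qquad |v^{\le j}|\le M^jX(v),\qquad X(v^{>j})\le M^{-j-1}|v^{>j}| .
\end{equation}
In particular, $F\le M^LX$. Fix a reflex $\pi$ that satisfies the hypotheses of the theorem.

\paragraph{Scripts.} A \emph{script} is a finite list of operations on a vector $d$, which starts at zero. The operation \emph{show $z$} adds $\pi(z)$ to $d$. The operation \emph{pay $p$} adds $p$ to $d$.

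The \emph{length} of a script is its number of shows, and its \emph{effect} is the final value of $d$. Let $C$ be the sum of $F(p)$ over its payments. Let $S$ be the sum of $X(z-d)$ over its shows, with $d$ evaluated just before the show. Its \emph{price} is $C+\alpha S$.

\begin{lemma}\label{l.script}
Every script of length at most $M^L$ satisfies $F(\mathrm{effect})\le(\beta+1)\cdot\mathrm{price}$.
\end{lemma}

\begin{proof}
Make each show a time step with $w_t=z-x_{t-1}$, so that the reflex plays $\pi(z)$. Let $-u_t^*$ be the sum of the payments since the previous show. By induction, $x_t-x_t^*$ is the value of $d$ just after the $t$-th show. Since $x_t=z+\pi(z)$, it follows that $x_t^*=z-d$ for the value of $d$ just before that show.

The comparator thus has state cost $S$ and control cost at most $C$. By \eqref{e.ab}, $\sum F(\pi(z))\le\alpha S+\beta C$. The effect is the sum of the moves $\pi(z)$ and the payments, and the claim follows.
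\end{proof}

A script changes $d$ by the same amount whatever was run before it. This is where we use the absence of memory.

\paragraph{Probes.} For $j<L$, run the reflex for $T_j$ steps on the disturbances $(z,0,\dots,0)$. Let $\xi_j(z)$ be the first of the resulting states that minimizes $X$. A comparator can cancel $z$ immediately, so
\begin{equation}\label{e.probe}
X(\xi_j(z))\le\beta F(z)/T_j,\qquad F(\xi_j(z))\le(\beta+1)F(z).
\end{equation}
The \emph{level-$j$ probe of $z$} is the script that shows the inputs $z,x_1,x_2,\dots$ of this run, up to the step that produces $\xi_j(z)$. It adds $\xi_j(z)-z$ to $d$. The difference between the input shown and $d$ stays constant during a probe, because both change by the same moves.

\paragraph{Supports and offsets.} We define sets $J_0\supset\dots\supset J_L$ with $|J_j|=N_j$, and states $o_j$ supported on blocks $j,\dots,L$. Start with $J_0=\{1,\dots,N\}$ and $o_0=0$. Regard elements of $\{\pm1\}^{J_j}$ as vectors in $\R^N$ that vanish outside $J_j$.

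Given $J_j$ and $o_j$ with $j<L$, define for $y\in\{\pm1\}^{J_j}$
\[
\zeta_j(y)=\iota_j\big((2R)^jy+o_j^j\big),\qquad \ell_j(y)=\xi_j(\zeta_j(y))^{\le j},\qquad g_j(y)=\xi_j(\zeta_j(y))^{>j}.
\]
Thus $\ell_j$ is what the reflex fails to cancel, and $g_j$ is its side effect. Let $\bar g_j$ be the mean of $g_j(y)$ for uniform $y$, and set
\[
o_{j+1}=R\,(o_j^{>j}+\bar g_j).
\]
Partition $J_j$ into $q^{13}N_{j+1}$ parts of size $N_{j+1}$. As $J$ ranges over the parts, the functions $\Ex[g_j\mid y|_J]-\bar g_j$ are projections of $g_j$ onto mutually orthogonal subspaces of $L_2$. By Bessel's inequality, we can choose a part $J_{j+1}$ with
\begin{equation}\label{e.bessel}
\Ex\big\|\Ex[g_j\mid y|_{J_{j+1}}]-\bar g_j\big\|_2^2\le\frac{\Ex\|g_j\|_2^2}{q^{13}N_{j+1}} .
\end{equation}
Here $\|\cdot\|_2$ is the Euclidean norm on the whole state space.

\paragraph{Doubling patterns.} Let $D_j$ flip the signs of the coordinates in $J_{j+1}$. For $\sigma\in\{\pm1\}^{J_j}$, define
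\[
\psi_L(\sigma)=\iota_L\sigma,\qquad \psi_j(\sigma)=\iota_j(D_j\sigma)+2\psi_{j+1}(\sigma|_{J_{j+1}})\quad(j<L).
\]
Block $i\ge j$ of $\psi_j(\sigma)$ is $2^{i-j}$ times a sign vector on $J_i$. Since $D_j\sigma+2\sigma|_{J_{j+1}}=\sigma$, the blocks of $\psi_j(\sigma)$ sum to $\sigma$, by downward induction on $j$. Therefore
\begin{equation}\label{e.pattern}
F(\psi_0(\sigma))=1,\qquad F(\psi_L(\sigma))=1,\qquad 2^j|\psi_j(\sigma)|\le2q,\qquad \psi_j(-\sigma)=-\psi_j(\sigma).
\end{equation}

\paragraph{The adversary.} We define random scripts $P_j(\sigma)$ for $\sigma\in\{\pm1\}^{J_j}$. The script $P_0(\sigma)$ pays $\psi_0(\sigma)$. The script $P_{j+1}(\sigma')$ consists of $R$ independent rounds and a final payment. Round $r$ is as follows.
\begin{enumerate}
\item Draw a uniformly random extension $\sigma$ of $\sigma'$ to $J_j$, and run $P_j(\sigma)$.
\item Set $y_r=D_j\sigma$, and run the level-$j$ probe of $\zeta_j(y_r)$.
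\item Pay $-\ell_j(y_r)$.
\end{enumerate}
The final payment is $-\sum_{r=1}^R(g_j(y_r)-\bar g_j)$.

\begin{lemma}\label{l.effect}
For every outcome of the random choices, $P_j(\sigma)$ has effect $(2R)^j\psi_j(\sigma)+o_j$ and length at most $\min\{T_j,M^L\}$.
\end{lemma}

\begin{proof}
This is clear for $j=0$. Assume it for some $j<L$. In round $r$ of $P_{j+1}(\sigma')$, block $j$ of the effect of $P_j(\sigma)$ is exactly $\zeta_j(y_r)$. Steps 2 and 3 together add $g_j(y_r)-\zeta_j(y_r)$ to $d$. The round therefore adds
\begin{equation}\label{e.round}
2(2R)^j\psi_{j+1}(\sigma')+o_j^{>j}+g_j(y_r).
\end{equation}
Summing over the rounds and including the final payment gives the stated effect. The length is at most $2RT_j=2q^{25}M^j\le M^{j+1}$.
\end{proof}

So each level multiplies the coefficient of the pattern by $2R$. The next lemma shows that it multiplies the price by little more than $R$.

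\begin{lemma}\label{l.price}
Suppose that $\beta+1\le q/2$. For uniform $\sigma$, the expected price of $P_j(\sigma)$ is at most $(1+j/L)R^j$.
\end{lemma}

\begin{proof}
The case $j=0$ follows from \eqref{e.pattern}. Assume the claim for some $j<L$.

We first bound the vectors involved. Since $\psi_j$ is odd, $o_j$ is the expected effect of $P_j(\sigma)$. Lemma~\ref{l.script} and convexity give $F(o_j)\le qR^j$, and hence $|o_j|\le2q^2R^j$. For every $y$,
\[
F(\zeta_j(y))\le(2R)^j+2^jF(o_j)\le2^j(1+q)R^j\le q^2R^j .
\]
By \eqref{e.probe} and \eqref{e.norms}, it follows that
\begin{equation}\label{e.sizes}
|g_j(y)|\le q^4R^j,\qquad |\ell_j(y)|\le M^jq^3R^j/T_j=R^j/q^2 .
\end{equation}

Now let $\sigma'$ be uniform. In each round $\sigma$ is uniform, so the $R$ copies of $P_j$, each priced as if it were run alone, contribute at most $(1+j/L)R^{j+1}$ in expectation. We bound the remaining price by four terms, each at most $\eta=R^{j+1}/q^2$.

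\emph{Uncancelled parts.} By \eqref{e.sizes}, the payments in step 3 cost at most $\eta$ in total.

\emph{Bias.} Let $b=\Ex[g_j(y_r)\mid\sigma']-\bar g_j$. Up to sign, the final payment is $Rb+\sum_rY_r$, where $Y_r=g_j(y_r)-\Ex[g_j(y_r)\mid\sigma']$. The vector $y_r$ is uniform and $y_r|_{J_{j+1}}=-\sigma'$, so \eqref{e.bessel} applies to $b$. A vector $v$ supported on blocks $j+1,\dots,L$ satisfies $|v|\le\sqrt L\,\|v\|_2$ and $\|v\|_2\le\sqrt{N_{j+1}}\,|v|$. Hence
\[
\Ex F(Rb)\le R\sqrt{L/q^{13}}\;q^4R^j\le\eta .
\]

\emph{Sampling error.} Given $\sigma'$, the $Y_r$ are independent and have mean zero, with $|Y_r|\le G:=2q^4R^j$. In each block $i$, orthogonality and the maximal form of Hoeffding's inequality give
\[
\Ex\Big\|\sum_rY_r^i\Big\|_2\le G\sqrt{RN_i},\qquad \Ex\Big\|\sum_rY_r^i\Big\|_\infty\le G\sqrt{2R\ln(2N)} .
\]
We have $\ln(2N)\le13qL\ln2\le5q^2$, and so $1+\sqrt{2\ln(2N)}\le4q$. At most $L\le q/2$ blocks are nonzero. Thus
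\[
\Ex F\Big(\sum_rY_r\Big)\le\frac q2\cdot4qG\sqrt R=\frac{4R^{j+1}}{q^4}\le\eta .
\]

\emph{State cost.} During step 1 of a round, $z-d$ differs from its value in a standalone run of $P_j(\sigma)$ by the sum of the vectors \eqref{e.round} from earlier rounds. During step 2, $d-z$ equals that sum plus $2(2R)^j\psi_{j+1}(\sigma')+o_j^{>j}$.

In both cases there are at most $R$ summands. Each is supported on blocks $j+1,\dots,L$, and has $|\cdot|$-norm at most $(2q+2q^2+q^4)R^j\le2q^4R^j$. There are at most $2RT_j$ shows. By \eqref{e.norms}, the additional contribution to $\alpha S$ is at most
\[
\alpha\cdot2RT_j\cdot M^{-j-1}\cdot2q^4R^{j+1}=\frac{4\alpha q^{29}}{M}R^{j+1}\le\frac{4R^{j+1}}{q^4}\le\eta .
\]

Finally, $4\eta=4^{1-L}R^{j+1}\le R^{j+1}/L$, which completes the induction.
\end{proof}

To finish, suppose that $\beta+1<q/2$. The set $J_L$ is a single point, so the effect of $P_L$ is $o_L\pm v$ with equal probability, where $F(v)=(2R)^L=qR^L$. By the triangle inequality, its expected $F$-norm is at least $qR^L$. Lemmas~\ref{l.script} and~\ref{l.price} bound the same expectation by $2(\beta+1)R^L<qR^L$. This contradiction proves Theorem~\ref{t.lower}. \qed

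\section{A CASCADED REFLEX FOR MULTI-TIMESCALE CONTROL}\label{s.design}

We now show that doubling once per timescale is also the most that a reflex needs to lose. We call the resulting design \emph{Cascaded Reflex Control} (CRC).

\subsection{An overview of CRC}

Fix an integer $L\ge1$ and a real number $M\ge2$ with $M^L\ge\kappa$. For $0\le j\le L$, define the norm
\[
K_j(v)=\min_{a+b=v}\{M^jX(a)+F(b)\}.
\]
This is the cost of a deviation that lasts for $M^j$ steps, if part $b$ is corrected and part $a$ is tolerated. For $j=L$, the split with $a=0$ is optimal.

\paragraph{The reflex.} Let $\theta_0=1$, and let $\theta_j=M^{1-j}$ for $j\ge1$. Given $z$, put $z^{(0)}=z$. For $j=0,\dots,L$, choose a split $z^{(j)}=a_j+b_j$ that is optimal for $K_j$, using a fixed rule with $a_L=0$, and set
\[
z^{(j+1)}=z^{(j)}-\theta_jb_j .
\]
The reflex plays $\pi(z)=z^{(L+1)}-z$. Stage $j$ thus removes a fraction of the part that is worth correcting on timescale $M^j$. Nothing is stored between time steps.

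\paragraph{The slow controller.} Let $A=I$. Write $H(p,\omega,p')$ for the least cost of one slot with disturbances $\omega$, when the state just before the slot is $p$ and its last state is $p'$. By linearity of the dynamics, $H$ is a seminorm in $(p,\omega,p')$. Define
\[
\bar X(v)=H(v,0,v),\qquad \bar F(v)=H(v,0,0).
\]
These are norms, and $\bar F\le F\le\kappa X\le\kappa\bar X$. Let $\bar\pi$ be the reflex above for the pair $(\bar X,\bar F)$.

Start with $p_0'=e_0=0$. At the beginning of slot $r$, with predictions $\hat\omega_r$, the slow controller proceeds as follows.
\begin{enumerate}
\item It chooses $(p_r,p_r')$ to minimize $H(p,\hat\omega_r,p')$, with both endpoints free.
\item It treats the mismatch $\nu_r=p_{r-1}'-p_r$ as a disturbance in a virtual system, computing $\gamma_r=\bar\pi(e_{r-1}+\nu_r)$ and $e_r=e_{r-1}+\nu_r+\gamma_r$.
\item It plans an optimal trajectory for $H(p_{r-1}'+e_{r-1},\hat\omega_r,p_r'+e_r)$ and plays the slow action of that plan.
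\end{enumerate}
The plan is not communicated to the fast layer.

\subsection{Performance of CRC}

\begin{thm}\label{t.upper}
Suppose that $F\le M^LX$, and that $X(Av)\le X(v)$ and $F(Av)\le F(v)$ for all $v$. Then the reflex of CRC is $(2^{L+4}M,\,2^{L+2})$-competitive for the fast problem.
\end{thm}

\begin{thm}\label{t.two}
Suppose that $A=I$ and $F\le\kappa X$. Let $L=\max\{1,\lceil\sqrt{\log\kappa}\rceil\}$ and $M=2^L$. For every dimension, slot length, matrix $B^s$ and slow norm,
\[
CRC\le2^{4L+13}\,(OPT+E).
\]
\end{thm}

Theorem~\ref{t.two} and Corollary~\ref{c.lower}(a) together give \eqref{e.main}. The improvement over MRPC is asymptotic in $\kappa$ and concerns the coefficient of $OPT$. The coefficient of $E$ is larger than the value $2$ that MRPC achieves.

Theorems~\ref{t.lower} and~\ref{t.upper} also give the finer tradeoff stated in the introduction. Let $A=I$, fix $\varepsilon\in(0,1)$, and let $\kappa\to\infty$. Theorem~\ref{t.upper} with $L=\lceil1/\varepsilon\rceil$ achieves $\alpha=O(\kappa^\varepsilon)$ with $\beta=2^{\lceil1/\varepsilon\rceil+2}$. For $L=\lceil1/\varepsilon\rceil-1$ we have $\kappa^\varepsilon=o(\kappa^{1/L})$. Theorem~\ref{t.lower} then shows that $\alpha=O(\kappa^\varepsilon)$ forces $\beta\ge2^{\lceil1/\varepsilon\rceil-2}-1$ on some systems.

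\subsection{Proof of Theorem \ref{t.upper}}

We use three facts that follow from the definition: $K_j\le F$, $K_j\le M^jX$, and $M^{-j}K_j$ is nonincreasing in $j$. Fix an input $z$. Write $x=z^{(L+1)}$ for the resulting state and $\mu_j=\theta_jF(b_j)$ for the effort of stage $j$.

\begin{lemma}\label{l.effort}
$X(x)+F(\pi(z))\le2\sum_j\mu_j$.
\end{lemma}

\begin{proof}
Clearly $F(\pi(z))\le\sum_j\mu_j$. Optimality of the split gives $X(a_j)\le X(z^{(j)})$. Since $z^{(j+1)}=(1-\theta_j)z^{(j)}+\theta_ja_j$, no stage increases $X$. Hence $X(x)\le X(z^{(1)})=X(a_0)$.

For $j\ge1$,
\[
M^{j-1}X(a_{j-1})\le K_{j-1}(z^{(j-1)})-\theta_{j-1}F(b_{j-1})\le K_{j-1}(z^{(j)})\le M^{j-1}X(a_j)+F(b_j).
\]
Thus $X(a_{j-1})\le X(a_j)+\mu_j$. Summing and using $a_L=0$ gives $X(a_0)\le\sum_{j\ge1}\mu_j$.
\end{proof}

Our potential is $\Phi=\sum_{i=0}^Lc_iK_i$, where $c_i=2^{L+1-i}$. The weights satisfy $\sum_ic_i\le2^{L+2}$ and $c_j-\sum_{i>j}c_i=2$. Each stage can therefore pay for the harm it does on all slower timescales.

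\begin{lemma}\label{l.potential}
For every $e\in\R^n$,
\[
\Phi(x-e)-\Phi(z-e)\le-2\sum_j\mu_j+2^{L+4}M\,X(e).
\]
\end{lemma}

\begin{proof}
Consider stage $j$. For $i>j$, it increases $K_i(\cdot-e)$ by at most $\mu_j$. For $i\le j$, convexity bounds the increase by
\[
\theta_j\big[K_i(a_j-e)-K_i(z^{(j)}-e)\big]\le\theta_j\big[K_i(a_j)-K_i(z^{(j)})\big]+2\theta_jM^iX(e).
\]
Moreover,
\[
K_i(a_j)\le M^iX(a_j)=M^{i-j}\big(K_j(z^{(j)})-F(b_j)\big)\le K_i(z^{(j)})-M^{i-j}F(b_j).
\]
So $K_i(a_j)-K_i(z^{(j)})$ is at most $0$ for $i<j$, and at most $-F(b_j)$ for $i=j$. Stage $j$ therefore changes $\Phi(\cdot-e)$ by at most
\[
-2\mu_j+2\theta_j\sum_{i\le j}c_iM^iX(e).
\]
Sum over $j$, and use $\sum_{j\ge i}\theta_jM^i\le2M$ for every $i$.
\end{proof}

Apply both lemmas at time $t$ with $e=x_t^*$. We have $z_t-x_t^*=A(x_{t-1}-x_{t-1}^*)-u_t^*$. The matrix $A$ is nonexpansive for each $K_i$, because it is nonexpansive for $X$ and $F$. Also $\Phi\le2^{L+2}F$. Hence
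\[
X(x_t)+F(u_t)+\Phi(x_t-x_t^*)\le\Phi(x_{t-1}-x_{t-1}^*)+2^{L+4}M\,X(x_t^*)+2^{L+2}F(u_t^*).
\]
Summing over $t$ proves Theorem~\ref{t.upper}. \qed

\subsection{Proof of Theorem \ref{t.two}}

By Theorem~\ref{t.upper}, both $\pi$ and $\bar\pi$ are $\rho_0$-competitive for their respective fast problems, where $\rho_0=2^{2L+4}$. The next lemma relates the virtual system to the real one.

\begin{lemma}\label{l.slot}
For all $p$ and $v$,
\[
H(p,0,v)\le\bar X(v)+\bar F(v-p)\le15\,H(p,0,v).
\]
\end{lemma}

\begin{proof}
The first inequality is subadditivity of $H$. For the second, take an optimal trajectory $x_1,\dots,x_k=v$ for $H(p,0,v)$. Let $S$ be its state cost and $C$ its fast control cost.

The slow action is constant, so it cancels from second differences:
\[
F(v-2x_{k-i}+x_{k-2i})\le C\qquad\text{for }0\le i<\lceil k/2\rceil .
\]
Averaging over $i$ gives $v=a+b$ with $X(a)\le6S/k$ and $F(b)\le C$. Starting from $v$, use the fast controller to move to $a$, stay there, and return to $v$ in the last step. (If $k=1$, simply stay at $v$.) This shows that
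\[
\bar X(v)\le(k-1)X(a)+X(v)+2F(b)\le7S+2C\le7H(p,0,v).
\]
Finally, $\bar F(v-p)\le H(p,0,v)+\bar X(v)\le8H(p,0,v)$.
\end{proof}

\begin{lemma}\label{l.plan}
The plans of the slow controller form one feasible trajectory for the disturbances $\hat w$. Its cost is at most $(1+30\rho_0)\,OPT(\hat w)$.
\end{lemma}

\begin{proof}
The plans agree at slot boundaries and start from zero. Let $h_r=H(p_r,\hat\omega_r,p_r')$. Since $p_{r-1}'+e_{r-1}=p_r+e_r-\gamma_r$, subadditivity and Lemma~\ref{l.slot} bound the cost of the plan for slot $r$ by
\[
h_r+H(e_r-\gamma_r,0,e_r)\le h_r+\bar X(e_r)+\bar F(\gamma_r).
\]

Take an optimal solution for $\hat w$. Let $y_r^*$ be its last state in slot $r$, with $y_0^*=0$, and let $O_r\ge h_r$ be its cost in that slot. Use $e_r^*=y_r^*-p_r'$ as a comparator in the virtual system. Then $e_{r-1}^*+\nu_r=y_{r-1}^*-p_r$, and therefore
\[
H(e_{r-1}^*+\nu_r,0,e_r^*)\le O_r+h_r\le2O_r .
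\]
By Lemma~\ref{l.slot}, this comparator costs at most $30\,OPT(\hat w)$. Hence $\sum_r\big(\bar X(e_r)+\bar F(\gamma_r)\big)\le30\rho_0\,OPT(\hat w)$. Adding $\sum_rh_r\le OPT(\hat w)$ completes the proof.
\end{proof}

The real reflex faces the fast problem with disturbances $w_t+B^ss_t$. A comparator can follow the planned states by adding $\hat w_t-w_t$ to the planned fast actions, at an extra cost of at most $E$. The same correction shows that $OPT(\hat w)\le OPT+E$. Including the cost of the slow actions, Lemma~\ref{l.plan} gives
\[
CRC\le\rho_0\big[(1+30\rho_0)(OPT+E)+E\big]\le32\rho_0^2\,(OPT+E).
\]
Since $32\rho_0^2=2^{4L+13}$, this proves Theorem~\ref{t.two}. \qed

\section{CONCLUDING REMARKS}

For integrator dynamics with norm costs, we have determined the best dimension-free factor of a deterministic reflexive architecture, up to a constant in the exponent. Linear reflexes cannot beat the factor $2\kappa$ of MRPC. Nonlinear reflexes reach $2^{\Theta(\sqrt{\log\kappa})}$ and can go no further. The obstruction is that a reflex cannot distinguish a new deviation from the residue of its own earlier corrections, and an adversary can use this to double its effort at each timescale.

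Several questions remain open. The constants in the two exponents of \eqref{e.main} differ, and we have not optimized either one. Our hard systems have dimension $2^{2^{\Theta(\sqrt{\log\kappa})}}$, and we do not know whether dimension polynomial in $\kappa$ suffices. We also do not know whether a subpolynomial coefficient of $OPT$ can be combined with a constant coefficient of $E$. Finally, our lower bound does not cover randomized reflexes, and our two-timescale upper bound does not cover $A\ne I$.

\begin{thebibliography}{99}
\bibitem{ak} F. Albiac and N. J. Kalton. \emph{Topics in Banach Space Theory}. Springer, 2006.
\bibitem{aggt} C. J. Argue, A. Gupta, G. Guruganesh, and Z. Tang. Chasing convex bodies with linear competitive ratio. In \emph{SODA}, 2020.
\bibitem{bansal} N. Bansal, A. Gupta, R. Krishnaswamy, K. Pruhs, K. Schewior, and C. Stein. A 2-competitive algorithm for online convex optimization with switching costs. In \emph{APPROX/RANDOM}, 2015.
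\bibitem{bl} J. Bergh and J. L\"ofstr\"om. \emph{Interpolation Spaces: An Introduction}. Springer, 1976.
\bibitem{bs} D. L. Black and D. D. Sleator. Competitive algorithms for replication and migration problems. Technical report, Carnegie Mellon University, 1989.
\bibitem{obd} N. Chen, G. Goel, and A. Wierman. Smoothed online convex optimization in high dimensions via online balanced descent. In \emph{COLT}, 2018.
\bibitem{chr26} N. Christianson. A linear lower bound for convex body chasing in every norm. arXiv:2610.32670, 2026.
\bibitem{chw} N. Christianson, T. Handina, and A. Wierman. Chasing convex bodies and functions with black-box advice. In \emph{COLT}, 2022.
\bibitem{gcw} G. Goel, N. Chen, and A. Wierman. Thinking fast and slow: Optimization decomposition across timescales. arXiv:1704.07785, 2017.
\bibitem{gh} G. Goel and B. Hassibi. Competitive control. arXiv:2107.13657, 2021.
\bibitem{matni} N. Matni, A. D. Ames, and J. C. Doyle. Towards a theory of control architecture: A quantitative framework for layered multi-rate control. arXiv:2401.15185, 2024.
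\bibitem{pisier} G. Pisier. Remarques sur un r\'esultat non publi\'e de B. Maurey. \emph{S\'eminaire d'Analyse Fonctionnelle}, \'Ecole Polytechnique, 1980--1981.
\bibitem{rutten} D. Rutten, N. Christianson, D. Mukherjee, and A. Wierman. Smoothed online optimization with unreliable predictions. arXiv:2202.03519, 2022.
\bibitem{slh} O. Sabag, S. Lale, and B. Hassibi. Optimal competitive-ratio control. arXiv:2206.01782, 2022.
\bibitem{sellke} M. Sellke. Chasing convex bodies optimally. In \emph{SODA}, 2020.
\bibitem{zhang26} L. Zhang, L. He, W. Jiang, and S. Lu. Revisiting smoothed online learning: Competitive ratio, dynamic regret with switching cost, and best of both worlds. arXiv:2610.24370, 2026.
\bibitem{zhang21} L. Zhang, W. Jiang, S. Lu, and T. Yang. Revisiting smoothed online learning. In \emph{NeurIPS}, 2021.
\end{thebibliography}

\end{document}
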